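# Block Selection Changes the Error Rate of Sparse Variational Matérn Gaussian Processes on Edges and Cusps

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-diagonal variational bounds for sparse Gaussian processes (GPs) depend on a partition of the data. Hoxha and Paulin (2026) found in experiments that geometric blocks predict better than random blocks at the same number $M$ of inducing points. We determine how large this effect can be for a class of regression functions that includes edges and cusps. We assume $N$ uniform inputs in a cube, Gaussian noise, an isotropic Matérn kernel of fixed smoothness, and global maximization of the bound over inducing points and polynomially bounded hyperparameters. The budget $M$ is large enough to represent the function and at most the effective dimension.

First, we find the exact order of the excess squared test error for the classical bound and for random blocks of every size. Second, we find it, up to logarithms, for the partition that maximizes the bound. This partition gains a factor of at most $N^{1/4}$ over random blocks, and the exponent $1/4$ cannot be lowered uniformly in the smoothness. Finally, the algorithm of Hoxha and Paulin reaches the rate of the exact GP once blocks have $N/M$ points. No further tightening of the log-determinant term improves on that rate.

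## 1 Introduction

Sparse GP regression (SGPR) summarizes $N$ observations by $M$ inducing points. It learns these points and the hyperparameters by maximizing a lower bound on the marginal likelihood (Titsias, 2009). The bound charges for the prior variance that the inducing points leave unexplained, and it can underfit (Bauer et al., 2016). Titsias (2025) and Bui et al. (2025) reduced this charge, and Bui and Titsias (2025) reduced it further by treating observations in blocks.

Hoxha and Paulin (2026) choose the blocks from the geometry of the inducing points. Their theorems concern the value of the bound at fixed parameters. Their evidence on prediction is empirical: on Kin40k, for example, selection lowers the RMSE from 0.197 to 0.185. This leaves the question we study: *by how much can the choice of blocks improve the trained predictor?*

We show that it can change the convergence rate, and we find the limit of the change. The setting is Matérn regression with uniform inputs, globally maximized bounds, and functions whose roughness is confined to a small set. Take the indicator of a ball in three dimensions, a Matérn-5/2 kernel, and $\sqrt N$ inducing points with blocks of the same size. Random blocks give an excess squared error of order $N^{-11/54}$, as does SGPR. The blocks of Hoxha and Paulin give $N^{-1/4}$, as does the exact GP. Theorem 1 covers every block size for random and for bound-maximizing partitions. We also show that, in this example, moving the learned hyperparameters to a standard sparse predictor makes the test negative log likelihood (NLL) diverge.

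The closest theory concerns the classical bound. Burt et al. (2020) and Xun (2026) study how many inducing variables make the posterior divergence small at fixed hyperparameters. Nieman et al. (2022, 2023) show that, for spectral inducing variables, optimal rates need and are attained with $M$ of the order of the effective dimension. Nieman and Szabó (2025) prove upper bounds with learned hyperparameters. For exact GPs, the behaviour of the marginal likelihood maximizer is well understood (Szabó et al., 2013; Rousseau and Szabó, 2017), as is the failure of Gaussian priors to exploit spatial inhomogeneity (Agapiou and Wang, 2024). Our exact-GP rate is a benchmark of that kind. The new results are the two-sided rates for block bounds with learned inducing points.

## 2 Sparse Bounds

Let $x_1,\dots,x_N$ be independent and uniform on $\mathcal X=[0,1]^d$, and let $y_i=f_0(x_i)+\xi_i$ with independent standard normal noise. We write $\|\cdot\|$ for the norm of $L^2(\mathcal X)$ and $\|g\|_N^2=N^{-1}\sum_i g(x_i)^2$.

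Fix a smoothness $\nu>0$ and put $s=\nu+d/2$. A tilde denotes the Fourier transform. The Matérn function $G_\ell$ has $\tilde G_\ell(\omega)=(\ell^{-2}+|\omega|^2)^{-s}$. Its native norm and the Sobolev seminorms are

$$
\|g\|_{(\ell)}^2=(2\pi)^{-d}\!\int(\ell^{-2}+|\omega|^2)^s|\tilde g|^2,\qquad
|g|_q^2=(2\pi)^{-d}\!\int|\omega|^{2q}|\tilde g|^2 .
$$

The model has noise variance $\sigma^2$ and kernel

$$
k_\theta(x,x')=\sigma^2h^{-2s}N^{-1}G_\ell(x-x'),\qquad \theta=(\sigma,h,\ell)\in[N^{-A},N^A]^3,
$$

where $A\ge1$ is any constant. The *bandwidth* $h$ is a reparametrization of the signal variance.

For $M$ distinct inducing points $Z=(z_1,\dots,z_M)$ in $\mathbb R^d$, let $\mathbf K$, $\mathbf Q$ and $\mathbf D=\mathbf K-\mathbf Q$ be the prior, Nyström and residual covariance matrices of the inputs, each divided by $\sigma^2$. Every bound we consider has the form

$$
-2\mathcal F=N\log(2\pi\sigma^2)+\frac{NR}{\sigma^2}+\Pi,\qquad \Pi=\log|\mathbf I+\mathbf Q|+J, \tag{1}
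$$

where

$$
R=\tfrac1N\,\mathbf y^\top(\mathbf I+\mathbf Q)^{-1}\mathbf y
=\min_{g\in\operatorname{span}\{G_\ell(\cdot-z_j)\}}\ \|y-g\|_N^2+h^{2s}\|g\|_{(\ell)}^2 . \tag{2}
$$

The minimizer in (2) is the predictive mean (Wild et al., 2021).

The bounds differ only in $J$. SGPR has $J=\operatorname{tr}\mathbf D$. For a partition into blocks $\mathcal B_r$, BT-SGPR has $J=\sum_r\log|\mathbf I+\mathbf D[\mathcal B_r]|$, where brackets denote a principal submatrix. Singleton blocks give T-SGPR, and a single block gives E-SGPR. The exact GP has $\mathbf Q=\mathbf K$ and $J=0$, with (2) minimized over all of $H^s(\mathbb R^d)$. In all cases the *penalty* $\Pi$ is at least $\log|\mathbf I+\mathbf K|$, so $\mathcal F\le\log p_\theta(\mathbf y)$.

**Partitions.** Let $b$ be the block size and $B=\lceil N/b\rceil$. The first three rules below order the inputs and cut the list after every $b$ entries.

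- *Random blocks* use a uniformly random order, independent of the data.
- *Anchor blocks* are Algorithm 1 of Hoxha and Paulin, recomputed at each $(\theta,Z)$. Each input joins the cell of its nearest inducing point. Cells are listed along a nearest-neighbour chain from $z_1$. Within a cell, inputs are sorted by squared kernel distance to the previous anchor minus that to the next, omitting a missing term.
- *Grid blocks* list the inputs cell by cell in a regular grid with $\lceil B^{1/d}\rceil^d$ cells.
- *Optimal blocks* maximize $\mathcal F$ over all partitions into blocks of size at most $b$.

**Prediction.** A fitted state $(\hat\theta,\hat Z)$ is any measurable choice whose bound is within $1$ of the supremum. With $\hat g$ its predictive mean, put

$$
\mathrm{err}=\|\hat g-f_0\|^2 .
$$

This is the test mean squared error minus the noise variance. We write $\mathrm{err}\asymp_P\varepsilon$ if both $\mathrm{err}/\varepsilon$ and its reciprocal are bounded in probability.

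## 3 Why the Penalty Matters

At a fixed state the partition has no effect on the mean. It acts through training. A sharp feature can be fitted only with a small bandwidth, and the partition sets the price of that bandwidth. Define

$$
T(h)=h^{-2s}M^{-2\nu/d}.
$$

**Proposition 1 (Size of the penalty).** *For large $M$ there is a set $Z_0$ of at most $M/2$ points with the following property. If $\ell=1$ and $Z\supseteq Z_0$, then, for any inputs in $\mathcal X$, $\log|\mathbf I+\mathbf Q|\le\log|\mathbf I+\mathbf K|\le Ch^{-d}$ and*

$$
J\le C\cdot\begin{cases}
T(h)&\text{for SGPR and for every partition},\\
h^{-d}B^{\nu/s}&\text{for every partition into }B\text{ blocks},\\
h^{-d}(1+B/M)^{\nu/s}&\text{for anchor blocks},\\
h^{-d}+B\log N&\text{for grid blocks}.
\end{cases}
$$

The proof is in Appendix A.2. Informally, if smoothing $f_0$ at bandwidth $h$ costs $Nh^{2\beta}$ in fit, training balances this cost against the penalty. Most of the work below shows that no choice of inducing points, lengthscale or noise level escapes this balance.

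## 4 Rates for Selected Blocks

**Targets.** Let $f_0$ be bounded, and bounded below by a positive constant on some cube in $\mathcal X$. For $0<\beta<s$ and $0<m\le d$, we say that $f_0$ has *type* $(\beta,m)$ if there are constants $c,C>0$ such that, for all small $w$:

- **(T1)** Every $g\in H^s(\mathbb R^d)$ satisfies $\|f_0-g\|^2+w^{2s}|g|_s^2\ge cw^{2\beta}$.
- **(T2)** Some linear combination $g_w$ of at most $w^{-m}/2$ translates of $G_1$ satisfies $\|f_0-g_w\|^2+w^{2s}\|g_w\|_{(1)}^2\le Cw^{2\beta}$.

Thus $\beta$ measures smoothness, and $m<d$ says that fine resolution is needed on only a small part of the domain.

**Proposition 2 (Edges and cusps).**

*(i) The indicator of a closed ball in the interior of $\mathcal X$ has type $(\frac12,d-1)$ if $d\ge2$. If $d=1$, it has type $(\frac12,m)$ for every $m\in(\frac1{4s},1]$.*

*(ii) Let $x_0$ be an interior point, and let $a\in(0,\nu)$ not be an even integer. The cusp $|x-x_0|^{a/2}K_{a/2}(|x-x_0|)$, with $K$ the modified Bessel function, has type $(\beta,m)$ for $\beta=a+d/2$ and every $m\in(\frac{d\beta}{2s},d]$.*

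For $a=1$ the cusp is a multiple of $e^{-|x-x_0|}$.

**The rates.** The effective dimension is $N_*=N^{d/(2\beta+d)}$. Put

$$
\varepsilon_*=N^{-\frac{2\beta}{2\beta+d}},\qquad
\varepsilon_0=\big(NM^{2\nu/d}\big)^{-\frac{\beta}{\beta+s}},
$$

$$
\varepsilon_{\rm R}=\min\Big\{\varepsilon_0,\ \big(B^{\nu/s}/N\big)^{\frac{2\beta}{2\beta+d}}\Big\},\qquad
\varepsilon_{\rm S}=\max\big\{\varepsilon_*,\ \min(\varepsilon_0,1/b)\big\}.
$$

For $M\le N_*$ we have $\varepsilon_0\ge\varepsilon_*$, with equality only at $M=N_*$.

**Theorem 1 (Error of the trained predictor).** *In the setting of Section 2, let $f_0$ have type $(\beta,m)$, and let $N\to\infty$ with $N_*^{m/d}\le M\le N_*$ and $1\le b\le N$.*

*(a) $\mathrm{err}\asymp_P\varepsilon_0$ for SGPR and T-SGPR. If $b\varepsilon_0\to0$, the same holds for every rule, even a data-dependent one, that chooses blocks of size at most $b$.*

*(b) $\mathrm{err}\asymp_P\varepsilon_{\rm R}$ for random blocks.*

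*(c) $\mathrm{err}\asymp_P\varepsilon_*$ for anchor blocks if $b\ge N/M$, for grid blocks if $b\ge(\log N)/\varepsilon_*$, for E-SGPR, and for the exact GP. This remains true if any of these penalties is replaced by a smaller one that is still at least $\log|\mathbf I+\mathbf K|$.*

*(d) $\mathrm{err}=O_P(\varepsilon_{\rm S}\log N)$ for optimal blocks and for grid blocks. For optimal blocks, $\mathrm{err}\ge\varepsilon_{\rm S}(\log N)^{-C}$ with probability tending to one.*

*If $d=1$, the statements about grid blocks also hold for anchor blocks.*

The proof is in Appendices A.3–A.5. Up to logarithms, optimal blocks start to help at $b=1/\varepsilon_0$ and finish at $b=1/\varepsilon_*$. Random blocks must be $M$ times larger before they start to help. They reach the rate $\varepsilon_*$ only if $b\asymp N$ or $M\asymp N_*$. By (d), solving the partition problem exactly gains at most logarithmic factors over a fixed grid.

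**Corollary 1 (Largest gain from selection).** *Under the assumptions of Theorem 1, the following hold with probability tending to one, for every fixed $\eta>0$.*

*(i) The error with random blocks is at most $N^{\nu/(4s)+\eta}$ times the error with optimal blocks of the same size.*

*(ii) If $d=1$, $\nu\ge2$ and $f_0$ is the indicator of an interior interval, there are $M$ and $b$ for which the error with random blocks is at least $N^{\nu/(4s)-\eta}$ times the error with anchor blocks or optimal blocks.*

*(iii) There are a one-dimensional cusp and values of $\nu$, $M$ and $b$ for which SGPR has $\mathrm{err}\ge N^{-\eta}$ and anchor blocks have $\mathrm{err}\le N^{-1+\eta}$.*

The exponent $\nu/(4s)$ increases to $1/4$ as $\nu\to\infty$.

**The inducing budget.** For a ball in dimension $d\ge2$, selected blocks reach the exact rate with $M=N^{(d-1)/(d+1)}$, whereas SGPR needs $M\asymp N^{d/(d+1)}$. No training objective can lower the first exponent while keeping the norm of the predictor polynomially bounded.

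**Proposition 3 (Smallest budget).** *Let $d\ge2$, let $f_0$ be the indicator in Proposition 2, and fix $A'>0$. For large $M$ and every $\ell>0$, each combination $g$ of $M$ translates of $G_\ell$ with $\|g\|_{(\ell)}\le M^{A'}$ satisfies $\|g-f_0\|^2\ge cM^{-1/(d-1)}$.*

**Transplants.** Hoxha and Paulin also freeze the learned hyperparameters and pass them to a standard sparse predictor, whose inducing points may then be refined. The small bandwidth that improves the mean inflates the variance of that predictor.

**Proposition 4 (Cost of a transplant).** *Freeze the hyperparameters fitted by any method in Theorem 1(c). Uniformly over all choices of $M$ inducing points and of the Gaussian inducing distribution, the standard sparse predictor has expected test NLL at least*

$$
2^{-d-2}\log\big(\varepsilon_*(N_*/M)^{2\nu/d}\big)-O_P(1).
$$

For the ball with $d\ge2$ at the smallest budget, this diverges whenever $\nu>d/2$. In the experiments of Hoxha and Paulin, transplants from selected blocks always have the best RMSE in the main comparison but often lose on NLL at small $M$. Proposition 4 gives one mechanism that can produce this pattern.

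## 5 Examples

Table 1 evaluates Theorem 1 in three cases.

**Table 1.** Order of the error for a Matérn-5/2 kernel and the indicator of a ball. The entry marked † omits a logarithmic factor.

| $d$ | $M$ | $b$ | SGPR, T-SGPR | Random blocks | Selected blocks | Exact GP |
|---|---|---|---|---|---|---|
| 1 | $N^{1/12}$ | $N^{1/2}\log N$ | $N^{-17/84}$ | $N^{-7/24}$ † | $N^{-1/2}$ (anchor) | $N^{-1/2}$ |
| 2 | $N^{1/3}$ | $N^{1/3}\log N$ | $N^{-11/48}$ | $N^{-11/48}$ | $N^{-1/3}$ (grid) | $N^{-1/3}$ |
| 3 | $N^{1/2}$ | $N^{1/2}$ | $N^{-11/54}$ | $N^{-11/54}$ | $N^{-1/4}$ (anchor) | $N^{-1/4}$ |

A standard evaluation of the bound costs $O(NM^2+Nb^2)$. In the plane, grid blocks therefore reach the exact rate at cost $N^{5/3}\log^2N$ per evaluation, against $N^{7/3}$ for SGPR. In three dimensions, anchor blocks reach it at cost $N^2$, against $N^{5/2}$.

## 6 Conclusion

For edges and cusps, a small set of inducing points can represent a good predictor that the classical bound will not select. Spatially compact blocks remove this obstacle at much smaller block sizes than random blocks do. In our setting the gain over random blocks is polynomial but below $N^{1/4}$, and tightening the penalty stops helping at the rate of the exact GP.

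**Limitations.** The results concern global maximizers in fixed dimension, and say nothing about the path of a stochastic optimizer. They do not cover RBF kernels or a separate lengthscale for each coordinate. The lower bounds in Theorem 1 apply to the stated procedures and are not minimax bounds. In particular, (d) does not exclude that a deliberately looser partition predicts better. For $d\ge2$, we do not determine the rate of anchor blocks between the ranges covered by (a) and (c).

### AI Use Statement

This paper, including its proofs, was produced by an AI system (Anthropic's Claude). It reports no numerical experiments.

## A Proofs

Constants $c,C>0$ may change from line to line. They depend only on $d$, $\nu$, $A$, $A'$, $f_0$ and its type. Cubes are axis-parallel, and the *core* of a cube is the concentric cube of half the side. A grid on $\mathcal X$ has mesh $t$ with $1/t$ an integer. Eigenvalues are in decreasing order. We write $w_*=N_*^{-1/d}$, so that $\varepsilon_*=w_*^{2\beta}=N_*/N$.

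### A.1 Preliminaries

**Interpolation.** Fix nodes in the open unit cube that are unisolvent for polynomials of degree $\lceil2s\rceil$. On disjoint cubes $E$ of side $t$, let $I_tg$ be the piecewise interpolant at the rescaled nodes. The Bramble–Hilbert lemma, which also holds for fractional orders (Dupont and Scott, 1980), and Sobolev embedding give

$$
\sum_Et^d\sup_E|g-I_tg|^2\le Ct^{2q}|g|_q^2,\qquad q\in\{s,2s\}. \tag{3}
$$

Since all norms on polynomials of bounded degree are equivalent, it follows that

$$
\sup_{\mathcal X}|g|^2\le Ct^{-d}\big(\|g\|^2+t^{2s}|g|_s^2\big),\qquad t\le1. \tag{4}
$$

**Cutoffs.** Take a smooth partition of unity $\{\chi_E\}$ on the grid of mesh $t$, obtained by rescaling and translating one function, with $\chi_E$ supported inside the doubled cell $2E$. If $\chi$ is a sum of some $\chi_E$ with $2E\subset\mathcal X$, then

$$
\|\chi g\|_{(t)}^2\le C\big(t^{-2s}\|g\|^2+|g|_s^2\big). \tag{5}
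$$

Indeed, after rescaling to $t=1$, bounded overlap gives $\|\chi g\|_{H^s}^2\le C\sum_E\|\chi_Eg\|_{H^s}^2\le C\sum_E\|g\|_{H^s(2E)}^2$ in the Sobolev–Slobodeckij norms.

**Bessel kernels.** The distribution $W_q$ with Fourier transform $(1+|\omega|^2)^{-q}$ equals a multiple of $|x|^{q-d/2}K_{q-d/2}(|x|)$ away from the origin (Aronszajn and Smith, 1961). Hence, for $q<d/2$ and $x\ne0$,

$$
|\partial^\alpha W_q(x)|\le C_{q,\alpha}|x|^{2q-d-|\alpha|}e^{-|x|/2},\qquad
0\le G_\ell(x)\le C\ell^{2\nu}e^{-|x|/(2\ell)}. \tag{6}
$$

**The design.** Let $t_N=(N^{-1}\log^2N)^{1/d}$. Apply Chernoff bounds on a grid of mesh about $t_N/4$. With probability tending to one, every cube in $\mathcal X$ of side $t\ge t_N$ then holds between $cNt^d$ and $CNt^d$ inputs. We work on this event.

On a grid whose mesh is a large multiple of $t_N$, the norms $\|\cdot\|$ and $\|\cdot\|_N$ are then equivalent for piecewise polynomials. The reason is that a polynomial exceeds half its maximum modulus on a subcube of proportional side. With (3), this gives

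$$
\|g\|\le C\big(\|g\|_N+t_N^s|g|_s\big). \tag{7}
$$

### A.2 Proof of Proposition 1

Let $S$ index $n$ inputs in a cube of side $L$. Then $\mathbf K[S]=h^{-2s}N^{-1}\mathsf E\mathsf E^*$, where $\mathsf E$ evaluates a function of the native space at these inputs. Evaluating $I_{L/p}g$ instead of $g$ gives an operator of rank at most $Cp^d$. By (3), its squared Hilbert–Schmidt distance from $\mathsf E$ is at most $Cn(L/p)^{2\nu}$. This bounds the sum of the eigenvalues of $\mathsf E\mathsf E^*$ beyond that rank. Choosing the rank of order $j$ and at most $j/2$, we get, for all $j$ above a constant,

$$
\lambda_j(\mathbf D[S])\le\lambda_j(\mathbf K[S])\le Ch^{-2s}\frac nN L^{2\nu}j^{-2s/d}. \tag{8}
$$

The remaining eigenvalues are at most $N^C$.

Now take $P$ disjoint sets $S$, each in a cube of side $L$. We have $\sum_j\log(1+xj^{-2s/d})\le Cx^{d/(2s)}$ for $x>0$, and $\sum_S(|S|/N)^{d/(2s)}\le P^{\nu/s}$ by concavity. Hence, at every state,

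$$
\sum_S\log|\mathbf I+\mathbf D[S]|\le Ch^{-d}(PL^d)^{\nu/s}+CP\log N, \tag{9}
$$

and likewise for $\mathbf K$. If the diagonal entries are at most $Ch^{-2s}L^{2\nu}/N$, then the bound in (8) holds for all $j$, and the last term of (9) can be dropped. This applies to $\mathbf K$ with $\ell=L=P=1$ and proves the first claim.

Let $Z_0$ consist of the interpolation nodes of a grid of mesh $t\asymp M^{-1/d}$, chosen so that $|Z_0|\le M/2$. The residual kernel reproduces the functions that vanish on $Z$, so

$$
v^\top\mathbf Dv=\frac{h^{-2s}}N\sup\Big\{\Big(\sum_iv_ig(x_i)\Big)^2:\ \|g\|_{(\ell)}\le1,\ g|_Z=0\Big\}. \tag{10}
$$

If $Z\supseteq Z_0$, such a function has $I_tg=0$, and (3) gives $\mathbf D_{ii}\le CT(h)/N$. Thus $J\le\operatorname{tr}\mathbf D\le CT(h)$. Also, the last term of (9) can be dropped whenever $L\ge M^{-1/d}$.

Splitting blocks can only increase $J$, by Fischer's inequality. The other three claims now follow from (9).

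- For an arbitrary partition, take $L=1$ and $P=B$.
- For anchor blocks, split each block along the anchor cells. Blocks and cells are intervals of one list, so $P\le B+M$. Every input is within $CM^{-1/d}$ of its anchor, so we may take $L=CM^{-1/d}$.
- For grid blocks, split along the grid cells. Then $P\le CB$ and $L\le B^{-1/d}$. $\square$

### A.3 Lower Bounds from Empty Cubes

We use the classical method of bumps placed where there are no sample points (see Ritter, 2000). Fix a smooth $\psi$, supported in the open unit cube, with $0\le\psi\le1$ and $\psi=1$ on the core. Let $\psi_E$ be its copy on a cube $E$. Call an open cube *empty* if it contains no inducing point.

**Lemma 1.** *For disjoint empty cubes $E$ of side $t\le\ell$, the residual kernel divided by $\sigma^2$ dominates*

$$
c\,h^{-2s}t^{2\nu}N^{-1}\sum_E\psi_E(x)\psi_E(x')
$$

*in the positive semidefinite order. The same holds for $k_\theta/\sigma^2$ without requiring the cubes to be empty.*

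*Proof.* We have $(\ell^{-2}+|\omega|^2)^s\le t^{-2s}(1+t^2|\omega|^2)^{\lceil s\rceil}$. The right side is the symbol of a differential operator, so its quadratic form is additive over disjoint supports. Hence $\|\sum_Ea_E\psi_E\|_{(\ell)}^2\le Ct^{-2\nu}\sum_Ea_E^2$. Insert these functions in (10), which is valid for any finite set of points. $\square$

Put $\phi(x)=x/(1+x)$ and $\mathrm{df}=\sum_r\operatorname{tr}\phi(\mathbf D[\mathcal B_r])$, using singletons for SGPR. Then $J\ge\mathrm{df}$.

Take a grid with $2t_N\le t\le\min\{\ell,(2M)^{-1/d}\}$. At least half of its cells are empty, so their cores hold at least $2c_1N$ inputs for a constant $c_1>0$. Let $n_i$ count the inputs that share both the block and the cell of input $i$, including $i$. We claim that

$$
\text{if }n_i\le\bar n\text{ for all but }c_1N\text{ inputs, then}\quad
\mathrm{df}\ge c\min\{h^{-2s}t^{2\nu},\,N/\bar n\}. \tag{11}
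$$

Let $n_{Er}$ count the inputs of block $r$ in the core of the empty cell $E$, and put $x=h^{-2s}t^{2\nu}/N$. The bumps have disjoint supports, so Lemma 1 gives $\mathrm{df}\ge c\sum_{E,r}\min(xn_{Er},1)$. Share each term equally among its $n_{Er}$ inputs. At least $c_1N$ inputs receive at least $\min(x,1/\bar n)$, which proves (11).

The next lemma supplies the condition $t\le\ell$.

**Lemma 2.** *Fix $A'>0$. There is $c>0$ such that, for large $M$ and $\ell\le cM^{-1/d}$, every combination $g$ of $M$ translates of $G_\ell$ with $\|g\|_{(\ell)}\le M^{A'}$ has $\|g-f_0\|\ge c$.*

*Proof.* Take a closed cube in the interior of $\mathcal X$ on which $f_0\ge c$. Divide it into at least $2M$ cubes of side $t\asymp M^{-1/d}$. Let $\Psi$ be the sum of the bumps on those that contain no centre of $g$. Then $\int f_0\Psi\ge c$ and $\|\Psi\|\le1$.

Put $\Phi=(1-\ell^2\Delta)^s\Psi$. Since $G_\ell*\Phi=\ell^{2s}\Psi$ vanishes at the centres, $\int_{\mathbb R^d}g\Phi=0$. From $(1+x)^s-1\le C(x+x^{\lceil s\rceil})$ we get $\|\Phi-\Psi\|\le C(\ell/t)^2$ for $\ell\le t$. By (6), $\Phi$ has $L^2$ norm at most $Ce^{-c/\ell}$ outside $\mathcal X$, while $\|g\|_{L^2(\mathbb R^d)}\le\ell^sM^{A'}$. Therefore

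$$
\int_{\mathcal X}(f_0-g)\Phi\ge c-C(\ell/t)^2-o(1).
$$

For small $\ell/t$, the Cauchy–Schwarz inequality finishes the proof. $\square$

### A.4 The Fitted State

Let $w$ be deterministic, with $w_*\le w\le N^{-c}$. Put $\varepsilon=w^{2\beta}$ and $V=N\varepsilon\ge w^{-d}$.

The *reference state at $w$* has $\theta=(1,w,1)$. Its inducing points are $Z_0$, the centres of $g_w$, and arbitrary further points up to a total of $M$. This is possible because $w^{-m}\le N_*^{m/d}\le M$. If $d=1$, label the points from left to right. The anchor rule then lists the inputs in increasing order, so anchor blocks are grid blocks at this state.

Let $p_0$ be the true density of $\mathbf y$ given the inputs. By (T2) and Markov's inequality, both $\|f_0-g_w\|_N^2$ and $\langle\xi,f_0-g_w\rangle_N$ are $O_P(\varepsilon)$. Using $g_w$ in (2) gives

$$
2\log p_0-2\mathcal F_{\rm ref}\le\Pi_{\rm ref}+O_P(V), \tag{12}
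$$

where the last term does not depend on the partition.

**Lemma 3.** *Suppose that $\Pi\ge\log|\mathbf I+\mathbf K|$ at every state and that $\Pi_{\rm ref}\le CV$. Then*

$$
\hat h^{-d}+\hat\Pi=O_P(V),\qquad \mathrm{err}+\hat h^{2s}\|\hat g\|_{(\hat\ell)}^2=O_P(\varepsilon).
$$

*Moreover, $\hat\sigma\ge\frac12$ and $\hat\ell\ge cM^{-1/d}$ with probability tending to one.*

*Proof. Step 1: a deterministic estimate.* Let $\mu_j$ be the eigenvalues of $\Sigma_\theta=\sigma^2(\mathbf I+\mathbf K)$. The Gaussian affinity formula gives

$$
H(\theta):=-\log\int\sqrt{p_\theta p_0}\ \ge\ \frac12\sum_j\log\frac{1+\mu_j}{2\sqrt{\mu_j}}+\frac{N\|f_0\|_N^2}{4(1+\mu_1)} .
$$

Let $n$ be an integer with $N^c\le n\le N^{1-c}$. We claim that, for large $N$,

$$
H(\theta)\le n/40\quad\Longrightarrow\quad\sigma^2\ge1/3\ \text{ and }\ h^{-d}\le Cn. \tag{13}
$$

Each eigenvalue outside $[\frac12,2]$ contributes more than $1/40$. So fewer than $n$ lie there, which gives $\mu_n\le2$ and $\mu_{\lceil N/2\rceil}\ge\frac12$.

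Take a grid with at least $n$ cells of side $L\asymp n^{-1/d}$, and put $t=\min(\ell,L/4)$. Apply the pigeonhole principle to the core of each cell. It yields a cube of side $t$ inside the cell whose core holds at least $c(Nt^d+1)$ inputs. By Lemma 1,

$$
\lambda_n(\mathbf K)\ge ch^{-2s}t^{2\nu}(t^d+1/N).
$$

Suppose that $t=\ell$. Bounding row sums with (6) gives $\lambda_1(\mathbf K)\le Ch^{-2s}\ell^{2\nu}(\ell^d+t_N^d)$. Hence $\mu_1\le C\mu_n\log^2N$. Since $\|f_0\|_N\ge c$, we get $H(\theta)\ge cN/\log^2N$, a contradiction.

So $t=L/4$, and $\mu_n\le2$ yields $\sigma^2h^{-2s}\le Cn^{2s/d}$. By (8),

$$
\tfrac12\le\mu_{\lceil N/2\rceil}\le\sigma^2+C(n/N)^{2s/d}.
$$

This proves (13).

*Step 2: the bandwidth.* We use the affinity argument of Barron and Cover (1991). Take a geometric net of ratio at most $1+1/N$ in each hyperparameter. It has at most $N^C$ points. Round $\sigma$ and $\ell$ up and $h$ down to obtain a net point $\theta'$. Then $\Sigma_\theta\preceq\Sigma_{\theta'}\preceq(1+C/N)\Sigma_\theta$, so $p_\theta\le Cp_{\theta'}$.

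Each ratio $p_{\theta'}/p_0$ has conditional mean one. Hence, with probability tending to one,

$$
\sup_\theta\log p_\theta\le\log p_0+C\log N. \tag{14}
$$

If $H(\theta')>n/40$, Markov's inequality for $\sqrt{p_{\theta'}/p_0}$ shows that $p_{\theta'}\le e^{-n/40}p_0$, except with probability $e^{-n/80}$. A union bound makes this simultaneous over the net. On the other hand, (12) gives

$$
\log p_{\hat\theta}\ge\hat{\mathcal F}\ge\log p_0-O_P(V).
$$

Take $n$ to be a large multiple of $V$. With probability as close to one as we wish, the net point attached to $\hat\theta$ then has $H\le n/40$. By (13), $\hat h^{-d}=O_P(V)$, and $\hat\sigma\ge\frac12$ with probability tending to one.

*Step 3: the error.* Minimizing (1) over $\sigma$ gives $-2\hat{\mathcal F}\ge N\log(2\pi)+N+N\log\hat R+\hat\Pi$. Also $N\|\xi\|_N^2=N+N\log\|\xi\|_N^2+O_P(1)$. So (12) implies

$$
N\log\big(\hat R/\|\xi\|_N^2\big)+\hat\Pi\le O_P(V). \tag{15}
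$$

Put $\zeta^2=\|\hat g-f_0\|_N^2+\hat h^{2s}\|\hat g\|_{(\hat\ell)}^2$. Since $\hat\Pi\ge0$,

$$
\hat R-\|\xi\|_N^2=\zeta^2-2\langle\xi,\hat g-f_0\rangle_N\le O_P(\varepsilon). \tag{16}
$$

Let $t=V^{-1/d}$, so that $t_N\le t\le w$ and $t=O_P(\hat h)$. Consider the Hilbert norm given by $[g]^2=\|g\|^2+t^{2s}|g|_s^2$. By (4), point evaluations have squared dual norm at most $CV$. The noise variables are independent, so $g\mapsto\langle\xi,g\rangle_N$ has expected squared dual norm at most $CV/N=C\varepsilon$. By (7) and (T2),

$$
[\hat g-g_w]\le C\big(\|\hat g-g_w\|_N+t^s|\hat g-g_w|_s\big)=O_P(1)(\zeta+\sqrt\varepsilon).
$$

Thus $|\langle\xi,\hat g-f_0\rangle_N|=O_P(\sqrt\varepsilon)(\zeta+\sqrt\varepsilon)$, and (16) forces $\zeta^2=O_P(\varepsilon)$.

It follows that $\|\hat g-g_w\|^2=O_P(\varepsilon)$, which bounds $\mathrm{err}$. It also follows that $|\hat R-\|\xi\|_N^2|=O_P(\varepsilon)$, so (15) gives $\hat\Pi=O_P(V)$. Finally, $\|\hat g\|_{(\hat\ell)}$ is polynomially bounded in $N$, hence in $M$, and $\mathrm{err}\to0$ in probability. Lemma 2 gives the bound on $\hat\ell$. $\square$

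### A.5 Proof of Theorem 1

**Upper bounds.** Take $\varepsilon=w^{2\beta}$ equal to $\varepsilon_0$, $\varepsilon_{\rm R}$, $\varepsilon_*$ and $\varepsilon_{\rm S}\log N$ in parts (a) to (d). In the first three parts, respectively,

$$
V=T(w),\qquad V=\min\{T(w),w^{-d}B^{\nu/s}\},\qquad V=w^{-d}.
$$

In part (d), $V\ge c\min\{T(w),w^{-d}+B\log N\}$, and we use grid blocks at the reference state. In every case Proposition 1 gives $\Pi_{\rm ref}\le CV$. Lemma 3 then proves all the upper bounds, including those for smaller penalties and for anchor blocks when $d=1$.

**From bandwidth to error.** Suppose that $\hat h\ge w/\lambda$ and $\hat h^{2s}|\hat g|_s^2\le\lambda w^{2\beta}$ for some $\lambda\ge1$. For $\delta\le1$, (T1) at scale $\delta w$ gives $\mathrm{err}\ge(c\delta^{2\beta}-\lambda^{2s+1}\delta^{2s})w^{2\beta}$. Since $\beta<s$, we can choose $\delta$ so that the second term is half the first. This yields

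$$
\mathrm{err}\ge c\lambda^{-C}w^{2\beta}. \tag{17}
$$

By Lemma 3, parts (a) to (c) therefore follow once $w=O_P(\hat h)$. In part (c) this is already the statement $\hat h^{-d}=O_P(V)$.

**Part (a).** Apply (11) with $\bar n=b$ and $t$ a small multiple of $M^{-1/d}$, taking $b=1$ for SGPR and T-SGPR. If $\hat h\le\delta w$, then $\hat\Pi\ge c\min\{\delta^{-2s}V,N/b\}$. Here $N/(bV)\to\infty$, while $\hat\Pi=O_P(V)$. Hence $w=O_P(\hat h)$.

**Part (b).** Fix $\delta<1$ and put $h=\delta w$. Let $t$ be a small multiple, independent of $\delta$, of $\min\{M^{-1/d},hB^{1/(2s)}\}$. Then $t\ge2t_N$ for large $N$, and

$$
Bt^{-d}\ge h^{-2s}t^{2\nu}\ge c\min\{T(h),h^{-d}B^{\nu/s}\}\ge c\delta^{-d}V.
$$

The partition is independent of the inputs, so $\mathbb En_i\le1+bt^d$. Put $\bar n=\delta^{-d/2}(1+bt^d)$. By Markov's inequality, the hypothesis of (11) fails with probability at most $\delta^{d/2}/c_1$. This event does not involve $Z$ or $\theta$. Outside it, $\hat h\le\delta w$ implies, for large $N$,

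$$
\hat\Pi\ge c\min\{\delta^{-d}V,\ \delta^{d/2}N,\ \delta^{d/2}Bt^{-d}\}\ge c\delta^{-d/2}V.
$$

Letting $\delta\to0$ gives $w=O_P(\hat h)$.

**Part (d).** By (17), it suffices to show that $\hat h\ge\varepsilon_{\rm S}^{1/(2\beta)}(\log N)^{-C}$ with probability tending to one. Now put

$$
w=b^{-1/(2\beta)},\qquad\Lambda=(\log N)^{2+1/\beta}.
$$

Passing to subsequences, we may treat three cases separately. If $b\varepsilon_0\le1/\log N$, part (a) applies. If $w\le\Lambda^2w_*$, then $\varepsilon_{\rm S}\le\Lambda^{4\beta}\varepsilon_*$, and the bound $\hat h^{-d}=O_P(N\varepsilon_{\rm S}\log N)$ suffices.

In the remaining case, $\varepsilon_{\rm S}\le w^{2\beta}$ and

$$
(w/\Lambda^2)^{-d}\le N_*\le\frac B{\log N},\qquad
T(w/\Lambda)=\Lambda^{2s}(b\varepsilon_0)^{1+s/\beta}\,\frac Nb\ge\frac Nb. \tag{18}
$$

The penalty may now depend on $h$ only logarithmically, so comparing orders of magnitude is not enough. We instead build a competitor from the fitted partition.

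Let $\hat J(h)$ be the block sum at bandwidth $h$, with the fitted lengthscale, inducing points and partition held fixed. Define $\Gamma(h)=\Pi-\log|\mathbf I+\mathbf K|$ in the same way. Then

$$
-\frac{h\,\Gamma'(h)}{2s}=\operatorname{tr}\phi(\mathbf Q)+\mathrm{df}-\operatorname{tr}\phi(\mathbf K)\ge0.
$$

Indeed, $\mathrm{df}\ge\operatorname{tr}\phi(\mathbf D)$ by concavity, and

$$
\operatorname{tr}\phi(\mathbf K)=\operatorname{tr}[(\mathbf Q+\mathbf D)(\mathbf I+\mathbf K)^{-1}]\le\operatorname{tr}\phi(\mathbf Q)+\operatorname{tr}\phi(\mathbf D).
$$

Also, (11) and (18) give $-h\hat J'(h)=2s\,\mathrm{df}\ge cB$ for $h\le w/\Lambda$.

Suppose that $\hat h\le w/\Lambda^2$. Since $\mathbf Q\preceq\mathbf K$, we have $-2\hat{\mathcal F}\ge-2\log p_{\hat\theta}+\Gamma(\hat h)$. Use (14), the monotonicity of $\Gamma$, the bound (9) for $\log|\mathbf I+\mathbf K|$, and (18). They give

$$
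2\log p_0-2\hat{\mathcal F}\ \ge\ \hat J(w/\Lambda^2)-CB\ \ge\ \hat J(w/\Lambda)+cB\log\Lambda-CB. \tag{19}
$$

We next construct a partition for the reference state at $w$. Take a grid of mesh $t\asymp M^{-1/d}/\log N$, so that $t_N\le t\le\hat\ell$. Let $\chi$ be the sum of all $\chi_E$ such that $2E$ lies in $\mathcal X$ and avoids $\hat Z$. Call an input *good* if $\chi=1$ there. The other inputs lie within $Ct$ of $\hat Z\cup\partial\mathcal X$.

If $g$ vanishes on $Z_0$, then $\|g\|\le CM^{-s/d}|g|_s$ by (3). The function $\chi g$ vanishes on $\hat Z$ and agrees with $g$ at the good inputs. By (5),

$$
\|\chi g\|_{(\hat\ell)}\le\|\chi g\|_{(t)}\le C(\log N)^s\|g\|_{(1)}\le\Lambda^s\|g\|_{(1)}.
$$

By (10), on the good inputs the reference residual matrix is therefore dominated by the fitted residual matrix at bandwidth $w/\Lambda$. Keep the good inputs in their fitted blocks. These blocks contribute at most $\hat J(w/\Lambda)$.

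There are at most $CN(Mt^d+t)\le CN/\log N$ other inputs. In a grid of mesh of order $B^{-1/d}$, the number of cells they occupy is at most

$$
CM(1+Bt^d)+CB(t+B^{-1/d})\le CB/\log N,
$$

by (18) and $M\le N_*$. List these inputs cell by cell and cut them into new blocks of size at most $b$. By (9) with $P\le CB/\log N$, the new blocks contribute at most $CB$.

The reference state with this partition is admissible. Since $\log|\mathbf I+\mathbf Q|\le Cw^{-d}\le CB$ there, (12) gives

$$
2\log p_0-2\mathcal F_{\rm ref}\le\hat J(w/\Lambda)+O_P(B).
$$

Because $\log\Lambda\to\infty$, this is incompatible with (19) and $\hat{\mathcal F}\ge\mathcal F_{\rm ref}-1$, except with vanishing probability. Hence $\hat h>w/\Lambda^2$ with probability tending to one. $\square$

### A.6 Proof of Proposition 2

Let $\mathcal S$ be the singular set and $k$ its dimension. For the ball $\Omega$, it is $\partial\Omega$, with $k=d-1$, and we set $a=0$. For the cusp it is $\{x_0\}$, with $k=0$. In both cases $\beta=a+(d-k)/2$, and the stated values of $m$ satisfy $m\ge k$ and $m>d\beta/(2s)$.

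**Condition (T1).** For disjoint cubes $E\subset\mathcal X$ of side $w$, (3) gives

$$
\sum_E\inf_p\|f_0-p\|_{L^2(E)}^2\le C\big(\|f_0-g\|^2+w^{2s}|g|_s^2\big),
$$

where $p$ ranges over polynomials of degree $\lceil2s\rceil$.

For the ball, take $cw^{1-d}$ disjoint cubes centred on $\mathcal S$. Each contains a ball of radius $cw$ where $f_0=1$ and another where $f_0=0$. By equivalence of norms on polynomials, each contributes at least $cw^d$.

For the cusp, take one cube centred at $x_0$. There $f_0$ is a polynomial of degree below $a$, plus a nonzero multiple of $|x-x_0|^a$, plus $o(w^a)$. Since $|x|^a$ is not a polynomial, the cube contributes at least $cw^{2a+d}$.

**Condition (T2).** Following the approach of DeVore and Ron (2010), we write a smoothed $f_0$ as a convolution with $G_1$ and discretize the density.

Both targets satisfy $|\tilde f_0(\omega)|\le C(1+|\omega|)^{-\beta-d/2}$. Let $\rho$ be smooth and supported in the unit ball, with $\tilde\rho(\omega)=1+O(|\omega|^s)$. Put $g=f_0*w^{-d}\rho(\cdot/w)$ and $u=(1-\Delta)^sg$, so that $g=G_1*u$. Plancherel's theorem gives

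$$
\|f_0-g\|_{L^2}\le Cw^\beta,\qquad\|g\|_{(1)}\le Cw^{\beta-s},\qquad\|u\|_{L^2}\le Cw^{\beta-2s}.
$$

For the cusp, $(1-\Delta)^sf_0$ is a multiple of $W_{(a+d)/2-s}(\cdot-x_0)$. For the ball, it equals $\int_\Omega W_{-s}(x-x')\,dx'$ outside $\Omega$ and $1-\int_{\Omega^c}W_{-s}(x-x')\,dx'$ inside. In both cases, (6) gives

$$
|u(x)|\le Cr^{a-2s}e^{-r/4}\qquad\text{when }r=\operatorname{dist}(x,\mathcal S)\ge2w.
$$

Put $r_j=2^jw$. Let $u_0$ be the part of $u$ within distance $2w$ of $\mathcal S$. For $j\ge1$, let $u_j$ be the part at distance in $(r_j,2r_j]$. The support of $u_j$ is covered by $C\max(1,r_j^{-k})$ cubes of side $r_j$, and

$$
\|u_j\|_{L^2}\le Cr_j^{\beta-2s}e^{-r_j/8}.
$$

Discard the layers with $r_j>8\beta\log(1/w)$. This changes $g$ by at most $Cw^\beta$ in $H^{2s}$.

Choose $\kappa$ with $\beta/(2s)<\kappa<m/d$, and let $t_j=2^{-\kappa j}r_j$. Define a finite atomic measure $\pi_j$ by $\int v\,d\pi_j=\int(I_{t_j}v)\,u_j$, using a grid of mesh $t_j$ on $\mathbb R^d$. By (3) and duality, $\|u_j-\pi_j\|_{H^{-q}}\le Ct_j^q\|u_j\|_{L^2}$ for $q\in\{s,2s\}$.

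Let $g_w=G_1*\sum_j\pi_j$, summed over the retained layers. Convolution with $G_1$ maps $H^{-2s}$ isometrically to $L^2$, and $H^{-s}$ to $H^s$. Hence

$$
\|g-g_w\|_{L^2}\le Cw^\beta+C\sum_j2^{-2s\kappa j}r_j^\beta\le Cw^\beta,\qquad
\|g-g_w\|_{(1)}\le Cw^\beta+C\sum_jr_j^{\beta-s}\le Cw^{\beta-s}.
$$

The number of centres is at most

$$
C\sum_{r_j\le1}r_j^{-m}2^{\kappa dj}+C\big(w^{-1}\log(1/w)\big)^{\kappa d}\le Cw^{-m}.
$$

Replacing $w$ by a constant multiple brings the count below $w^{-m}/2$. $\square$

### A.7 Proof of Corollary 1

(i) If $\varepsilon_0\le1/b$, then $\varepsilon_{\rm R}\le\varepsilon_0=\varepsilon_{\rm S}$. Otherwise put $\gamma=\frac\nu s\cdot\frac{2\beta}{2\beta+d}\in(0,1)$. Then $\varepsilon_{\rm R}\le\varepsilon_*B^\gamma$ and $\varepsilon_{\rm S}\ge\varepsilon_*^{1-\gamma}b^{-\gamma}$. Since $2\beta d\le(2\beta+d)^2/4$,

$$
\varepsilon_{\rm R}/\varepsilon_{\rm S}\le(2N_*)^\gamma\le2N^{\nu/(4s)}.
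$$

Apply parts (b) and (d) of Theorem 1.

(ii) Take $m=1/(2s)$, $M=\lceil N^{1/(4s)}\rceil$ and $b=\lceil\sqrt N\log N\rceil$. Since $s\ge5/2$, we have $\varepsilon_0\ge cN^{-3/(4s+2)}\ge cN^{-1/4}$. Hence $\varepsilon_{\rm R}=N^{-1/2+\nu/(4s)-o(1)}$. By part (c), anchor blocks and optimal blocks attain $\varepsilon_*=N^{-1/2}$.

(iii) Choose the cusp with $1/(2\beta+1)<\eta$. Take $m=\beta/s$, $M=\lceil N_*^m\rceil$ and $b=\lceil(\log N)/\varepsilon_*\rceil$. Then $M^{2\nu}\le CN$, so $\varepsilon_0\ge cN^{-2\beta/(\beta+s)}$. Choose $\nu>a$ with $2\beta/(\beta+s)<\eta$, and apply parts (a) and (c). $\square$

### A.8 Proof of Proposition 3

We may assume that $\|g-f_0\|\le1$ and, by Lemma 2, that $\ell\ge cM^{-1/d}$. Place $2M$ disjoint balls of radius $t\asymp M^{-1/(d-1)}$ with centres on $\partial\Omega$. Keep $M$ of them that contain no centre of $g$. Let $v_i$ be their centres and $e_i$ the outward normals there. For large $M$ we have $t\le\ell$.

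Let $\rho\ne0$ be smooth, real, radial and supported in the open ball of radius $\frac12$. For an integer $n$ to be chosen, put

$$
F=\big((t/\ell)^2-\Delta\big)^s(-\Delta)^n(\rho*\rho),\qquad
\Phi(x)=\sum_i(\partial_{e_i}F)\big((x-v_i)/t\big).
$$

Then $\Phi$ is $(\ell^{-2}-\Delta)^s$ applied to a function supported in the chosen balls, so $\int_{\mathbb R^d}g\Phi=0$. Comparing with a differential operator, as in Lemma 1, gives $\|\Phi\|^2\le CMt^d$. By (6), $|\nabla F(x)|\le C(1+|x|)^{-d-2n}$, uniformly in $t/\ell\le1$.

For a unit vector $e$,

$$
\int_{x\cdot e<0}\partial_eF=\frac1{2\pi}\int_{\mathbb R}\tilde F(\lambda e)\,d\lambda\ge\frac1{2\pi}\int_{\mathbb R}|\lambda|^{2s+2n}\tilde\rho(\lambda e)^2\,d\lambda>0.
$$

As $t\to0$, the set $(\Omega-v_i)/t$ increases to the half-space $\{x\cdot e_i<0\}$. The decay of $\nabla F$ makes the integrals converge uniformly, so $\int f_0\Phi\ge cMt^d$.

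It remains to control the exterior of $\mathcal X$. Apply (3) on one cube containing $\mathcal X$ and $x$, and bound the interpolating polynomial through its norm on $\mathcal X$. This gives

$$
|g(x)|\le C(1+|x|)^{C_0}(\|g\|+|g|_s)\le CM^{A'}(1+|x|)^{C_0},
$$

with $C_0$ independent of $n$. For large $n$, therefore, $\int_{\mathcal X^c}|g\Phi|\le CM^{A'+1}t^{d+2n}=o(Mt^d)$. Hence

$$
cMt^d\le\int_{\mathcal X}(f_0-g)\Phi\le C\|f_0-g\|\,(Mt^d)^{1/2}.
$$

Since $Mt^d\asymp M^{-1/(d-1)}$, the claim follows. $\square$

### A.9 Proof of Proposition 4

By Lemma 3, $\mathrm{err}+\hat h^{2s}|\hat g|_s^2=O_P(\varepsilon_*)$. With (T1), this gives $\hat h=O_P(w_*)$. With probability tending to one, also $\hat\sigma\ge\frac12$ and $\hat\ell\ge cM^{-1/d}$.

Take any $M$ inducing points and a grid whose mesh is a small multiple of $M^{-1/d}$. The cores of the empty cells have total volume at least $2^{-d-1}$. The variance $v(x)$ of the standard sparse predictor is at least the residual prior variance. By Lemma 1, on these cores

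$$
v(x)\ge cT(\hat h)/N=c\,(w_*/\hat h)^{2s}\,\varepsilon_*(N_*/M)^{2\nu/d}.
$$

At every $x$, the expected NLL is at least $\frac12\log v(x)$. It is also at least the entropy of the noise, which is positive. Use the first bound on a subset of the cores of volume $2^{-d-1}$ and the second elsewhere, and integrate over $x$. $\square$
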